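\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\scrA}{\mathscr A}
\newcommand{\scrD}{\mathscr D}
\newcommand{\scrF}{\mathscr F}
\newcommand{\scrH}{\mathscr H}
\newcommand{\scrI}{\mathscr I}
\newcommand{\scrM}{\mathscr M}
\newcommand{\scrN}{\mathscr N}
\newcommand{\scrY}{\mathscr Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\bP}{\mathbf P}
\newcommand{\ep}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
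\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Phase structure of\\ reflection positive random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
By Kingman's theorem, the random part of a completely random measure is
purely atomic. We prove a counterpart in which independence is replaced
by reflection positivity: on $\RR^d$, $d\geq3$, every Euclidean
invariant, reflection positive random signed measure of finite intensity
is the sum of a random multiple of Lebesgue measure and a purely atomic
measure. So a histogram limit of finite intensity that describes a
Euclidean quantum field in three or more dimensions can fluctuate only in
the random-atomic phase. The dimension bound is sharp, and we determine
the phases that occur for $d=1$ and $d=2$. The atomic phase is realized in
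every dimension, in particular by a centred point process whose moments
on disjoint sets are those of the massive free field. The proof passes to
real time, where the absence of atoms makes a quantum field pointwise
positive, and shows that this is incompatible with locality when $d\geq3$.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{sec:intro}

A Euclidean quantum field is a random object on $\RR^d$ whose law is
invariant under isometries and \emph{reflection positive}. The latter
property supplies a Hilbert space and a positive Hamiltonian
(Osterwalder and Schrader, 1973; Glimm and Jaffe, 1987). The familiar
examples are random Schwartz distributions. Random \emph{measures} would
be easier to work with: they can be evaluated on arbitrary bounded Borel
sets, and their histograms approximate them.

Kleijn (2024) studies random measures as limits of coherent systems of
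random histograms and sorts the limits into four \emph{phases}:
absolutely-continuous, continuous-singular, fixed-atomic and
random-atomic. That paper ends with two proposals. One is that histogram
systems with a Green's function for covariance may yield Euclidean
quantum fields, in four dimensions in particular. The other, formulated
in momentum space, is that a description in terms of point-like quanta
need not be postulated, but emerges because the limit is in the
random-atomic phase. Both lead to the same question: \emph{can a Euclidean
quantum field be a random measure, and if so, in which phase?}

The Gaussian family does not provide an answer. A Gaussian random measure
is almost surely dominated by a fixed measure (Horowitz, 1986), and this
excludes both the free field in $d\geq2$ and white noise. (We therefore
make no use of the diagonal Gaussian limits of Kleijn (2024).) The
covariance alone does not decide the matter either: for $d\geq3$ the
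occupation measure of Brownian interlacements (Sznitman, 2013) is
non-atomic and has a multiple of the Green's function as its covariance.

What is known concerns particular models. In the plane, the exponential
of the free field is a reflection positive, continuous-singular measure
(H\o egh-Krohn, 1971; Kahane, 1985), and the Yukawa gas gives a particle
representation of the sine-Gordon field (Fr\"ohlich, 1976). For $d\geq3$,
the exponential interaction of the free field is trivial (Albeverio,
Gallavotti and H\o egh-Krohn, 1979). Fields built from Poisson noise by
convolution exist in all dimensions, but in general they are not
reflection positive (Albeverio, Gottschalk and Yoshida, 2005). Le Jan
(2026) determines the intensities at which loop-soup occupation fields are
reflection positive, on graphs and on a planar strip. The general
structure theorem that forces atoms is that of Kingman (1967), and it
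assumes independence on disjoint sets.

In this paper we answer the question for all random signed measures of
finite intensity, with no assumption on interaction, higher moments or
scaling. Theorem~\ref{thm:phases} says that for $d\geq3$, Euclidean
invariance and reflection positivity imply,
\[
  \Phi = Z\cdot\Leb+\sum_i a_i\,\delta_{x_i},
\]
with $Z$ a random constant. So atoms do emerge, in position space, and
they are \emph{forced}. Consequently no such measure has a non-constant
function for its covariance, Gaussian or not. For $d=2$ the
continuous-singular phase is possible too, and for $d=1$ also the
absolutely-continuous phase. The atomic phase contains the massive free
field, in every dimension, provided that the moments are allowed to
differ at coinciding points.

Section~\ref{sec:rp} gives definitions and the main theorem. In
section~\ref{sec:local} we construct a net of local operator algebras from
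a positive random measure, and show that the absence of atoms turns the
measure into a \emph{positive} perturbation of the Hamiltonian.
Section~\ref{sec:decoupling} contains the central estimate: in any local
net with $d\geq3$, suitably normalized observables that shrink to a point
decouple from states of finite energy. As a by-product, a tempered field
affiliated with such a net is bounded below only if it is constant.
Epstein, Glaser and Jaffe (1965) proved this for the lower bound given by
the vacuum expectation, and Fewster (2005) for any lower bound under the
assumption of a non-trivial scaling limit. The main theorem is proved in
section~\ref{sec:proof}, and section~\ref{sec:examples} realizes the phases.

Several tools are borrowed. Perturbed Hamiltonians are defined by
Feynman-Kac formulas as in Klein and Landau (1975). Local nets were
obtained from Euclidean data by Schlingemann (1999), under a sharp-time
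condition that we do not have. Lemma~\ref{lem:ahr} is the argument of
Araki, Hepp and Ruelle (1962), lemma~\ref{lem:spread} is a quantitative
form of an analyticity argument of Borchers (1967), lemma~\ref{lem:energy}
is in the spirit of Buchholz (1990), and lemma~\ref{lem:conc} follows
Herbst's argument (see Ledoux, 2001).

\section{Reflection positive histogram limits}
\label{sec:rp}

We first formulate the conditions and the phase theorem, and then recall
the associated Hilbert space.

\subsection{Euclidean conditions and phases}

Write $x=(x_0,\bx)\in\RR\times\RR^{d-1}$. A \emph{random measure} $\Phi$ is a
random signed Radon measure on $\RR^d$, not necessarily bounded. Its law is
determined by the coherent system of histograms $(\Phi(A):A\in\alpha)$,
where $\alpha$ runs over finite Borel partitions of bounded sets. For
$\Lambda\subset\RR^d$, let $\scrF(\Lambda)$ be the completed
$\sigma$-algebra generated by the $\Phi(A)$, $A\subset\Lambda$, and let
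$\scrF_\pm=\scrF(\{\pm x_0>0\})$. An isometry $\gamma$ acts on functions of
$\Phi$, taking $\scrF(\Lambda)$ to $\scrF(\gamma\Lambda)$. We write $\sigma_x$
for translation by $x$, $\sigma_t$ for translation by $(t,0)$, and $\theta$ for
the reflection $x_0\mapsto-x_0$.

\begin{definition}
\label{def:euclid}
A random measure $\Phi$ satisfies the \emph{Euclidean conditions} if,
\begin{itemize}
\item[(i.)] \emph{(invariance)} its law is invariant under all isometries of $\RR^d$;
\item[(ii.)] \emph{(reflection positivity)} $\EE[\overline{\theta F}\,F]\geq0$ for
  all bounded, $\scrF_+$-measurable $F$;
\item[(iii.)] \emph{(finite intensity)} $\EE|\Phi|([0,1]^d)<\infty$.
\end{itemize}
\end{definition}

Here $|\Phi|$ is the total variation measure, so (iii.) asks only that the
mean measure of $|\Phi|$ be locally finite. Invariance implies that a fixed
hyperplane almost surely carries no mass. In particular there are no fixed
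atoms. Let $\Phi=\Phi_{ac}+\Phi_{cs}+\Phi_{at}$ be the decomposition into
absolutely-continuous, continuous-singular and purely atomic parts,
relative to Lebesgue measure.

\begin{theorem}
\label{thm:phases}
(Phases of reflection positive random measures)\\
Let $\Phi$ be a random measure on $\RR^d$ that satisfies the Euclidean conditions.
\begin{itemize}
\item[(i.)] If $d\geq2$, there is a real random variable $Z$ such that
  $\Phi_{ac}=Z\cdot\Leb$ almost surely.
\item[(ii.)] If $d\geq3$, then also $\Phi_{cs}=0$, so that
  $\Phi=Z\cdot\Leb+\Phi_{at}$ almost surely.
\end{itemize}
No other phase is excluded: the Euclidean conditions are satisfied by
non-zero purely atomic measures for every $d$, by non-zero
continuous-singular measures for $d=1,2$, and by absolutely-continuous
measures with non-constant density for $d=1$.
\end{theorem}

\begin{corollary}
\label{cor:green}
Let $d\geq3$ and let $\Phi$ satisfy the Euclidean conditions. If
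$\EE\,\Phi(A)\Phi(B)=\int_{A\times B}k(x,y)\dd x\dd y$ for all bounded Borel sets $A,B$,
with $k$ locally integrable, then $\Phi=Z\cdot\Leb$ and $k$ is almost everywhere constant.
\end{corollary}
\begin{proof}
Let $\alpha_n$ be the $n$-th dyadic partition of a half-open cube. Then
$\sum_{A\in\alpha_n}\Phi(A)^2$ converges to the sum of the squared atoms in
the cube, while its expectation goes to zero. By Fatou's lemma
$\Phi_{at}=0$, and theorem~\ref{thm:phases} applies.
\end{proof}

\begin{remark}
\label{rem:local}
Invariance and reflection positivity pass to any measure that is defined
\emph{covariantly and locally}, meaning that its restriction to an open
set is a function of the original object in that set. This applies to the
positive and negative parts of $\Phi-\Phi_{at}$. It also extends the reach
of theorem~\ref{thm:phases} to other random objects. For $d\geq3$, an
invariant, reflection positive random union of rectifiable curves or
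surfaces cannot have finite, non-zero mean length or area per unit volume.
Likewise, no invariant, reflection positive field has a non-constant,
non-atomic multiplicative chaos of finite mean that is a covariant, local
function of the field.
\end{remark}

\subsection{The Osterwalder-Schrader space}
\label{sub:os}

Let $\scrH$ be the Hilbert space obtained from $L^2(\scrF_+)$ with the
semi-definite inner product $\EE[\overline{\theta F}\,G]$. Denote the class of $F$ by
$[F]$, so that $\|[F]\|\leq\|F\|_{L^2}$, and put $\Om=[1]$. Commuting
self-adjoint operators $H\geq0$ and $\bP=(P_1,\ldots,P_{d-1})$ are defined by,
\[
  e^{-tH}[F]=[\sigma_tF],\qquad e^{-i\bx\cdot\bP}[F]=[\sigma_{(0,\bx)}F].
\]
We use the following theorem of Klein and Landau (1983). If a strongly
continuous unitary representation of the Euclidean group, with a covariant
system of subspaces, is reflection positive, then $H$ and $\bP$ generate the
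translations in a representation of the Poincar\'e group that satisfies
the \emph{spectrum condition},
\begin{equation}
\label{eq:spectrum}
  |\bP|\leq H.
\end{equation}
In our case the subspaces are the $L^2(\scrF(\Lambda))$. The representation
is strongly continuous because it is measurable and $L^2$ is separable.

\begin{lemma}
\label{lem:ergodic}
If a positive random measure satisfies the Euclidean conditions, then so do
almost all of its ergodic components under translations. If it is ergodic,
then $\ker H=\CC\Om$.
\end{lemma}
\begin{proof}
Let $\scrI$ be the $\sigma$-algebra of translation invariant events. If $F\in L^2$
depends on a bounded set, $\EE[F|\scrI]$ is the limit of averages of $\sigma_xF$ over
large cubes, which may be placed far inside $\{x_0>0\}$. So $\scrI\subset\scrF_+$. On
$L^2(\scrI)$, $\theta$ is then a positive unitary operator, hence the identity. By
conjugation all reflections, and so all isometries, act trivially on
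$L^2(\scrI)$. Therefore the conditional laws given $\scrI$ are almost surely
invariant under a countable dense group of isometries, and by continuity
under all. For $J\in\scrI$ we have
$\EE[1_J\overline{\theta F}F]=\EE[\overline{\theta(1_JF)}\,1_JF]\geq0$. Apply this to
countably many $F$ that are dense in $L^2(\scrF_+)$ for every law (rational
combinations of Laplace functionals, say) to see that the conditional laws
are reflection positive. Their intensity is almost surely finite.

If $H\chi=0$ then $\bP\chi=0$, so $\la\chi,[\sigma_xF]\ra=\la\chi,[F]\ra$ for $x_0\geq0$.
In the ergodic case, averaging over $x$ gives $\la\chi,[F]\ra=\la\chi,\Om\ra\,\EE F$.
\end{proof}

\section{Local observables of positive random measures}
\label{sec:local}

In this section $d\geq2$, and $\xi$ is a positive, ergodic random measure that
satisfies the Euclidean conditions, with mean measure $\rho\cdot\Leb$. The
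letters $h,h'$ denote bounded, non-negative Borel functions with compact
support in $\RR^{d-1}$. We define,
\[
  X_h(s,t)=\int_{\{s<x_0\leq t\}}h(\bx)\dd\xi(x),\qquad
  T_t[F]=\bigl[e^{-X_h(0,t)}\sigma_tF\bigr].
\]
By invariance the $T_t$ form a symmetric semigroup. Iterating
$\|T_t[F]\|^2\leq\|[F]\|\,\|T_{2t}[F]\|$ and using $\|T_s[F]\|\leq\|F\|_{L^2}$ shows that they are
well-defined contractions. They are strongly continuous, so
$T_t=e^{-tH_h}$ with $H_h\geq0$ self-adjoint.

\subsection{Finite propagation speed}

For real time we use the norm $\|x\|=|x_0|+|\bx|$, the double cones
$O_r=\{\|x\|<r\}$ and the unitaries $U(x)=e^{i(x_0H-\bx\cdot\bP)}$. For a bounded
operator $B$ and a test function $g$ we write,
\[
  B(x)=U(x)BU(-x),\qquad B(g)=\int g(x)B(x)\dd x,\qquad\omega(B)=\la\Om,B\Om\ra,
\]
and $B(t)$ for $B((t,0))$.

\begin{definition}
\label{def:net}
Let $U$ satisfy (\ref{eq:spectrum}), with $\ker H$ spanned by a unit vector $\Om$. A
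\emph{local net} assigns von Neumann algebras $\scrA(O)$ to the double cones
$O=x+O_r$, increasing in $O$, such that $U(y)\scrA(O)U(-y)=\scrA(O+y)$, and such
that $\scrA(O_r)$ commutes with $\scrA(x+O_{r'})$ if $|\bx|\geq|x_0|+r+r'$.
\end{definition}

Let $W_h(t)=e^{itH}e^{-itH_h}$, and let $\scrA(O)$ be generated by the unitaries
$W_h(s)W_h(t)^*$ with $\{s,t\}\times\supp h\subset O$.

\begin{lemma}
\label{lem:speed}
If the supports of $h$ and $h'$ are separated by a slab of width $a$, then
$W_h(t)=e^{itH_{h'}}e^{-itH_{h+h'}}$ for $|t|<a$.
\end{lemma}
\begin{proof}
We may assume that $\supp h\subset\{x_1\leq0\}$ and $\supp h'\subset\{x_1\geq a\}$. Let
$F,G$ be bounded and $\scrF(\{x_0>0,x_1>a\})$-measurable. The classes of such
functions are dense in $\scrH$. Indeed, let $\chi$ be orthogonal to them, and let
$G'$ be bounded and depend on a bounded subset of $\{x_0>\delta\}$, $\delta>0$. By
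(\ref{eq:spectrum}), $y\mapsto\la\chi,e^{-iyP_1}[G']\ra$ is holomorphic for
$|\mathrm{Im}\,y|<\delta$. It vanishes for large real $y$, hence at $y=0$, so $\chi=0$.

For real $u$, consider,
\[
  c(u)=\EE\Bigl[e^{-X_h(u,u+2)}\cdot\sigma_{-1}(\overline{\theta F})\,
    e^{-X_{h'}(0,3)}\,\sigma_3G\Bigr].
\]
The first factor depends on $\{x_1\leq0\}$, the others on $\{x_1\geq a\}$. Exchanging the
roles of $x_0$ and $x_1$ gives $c(u)=\la\chi,e^{-aH}e^{iuP_1}\chi'\ra$ for certain
$\chi,\chi'\in\scrH$. So $c$ is holomorphic for $|\mathrm{Im}\,u|<a$. Ordering the
factors by $x_0$ instead, we find,
\[
  c(u)=\begin{cases}
  \la[F],e^{-(1+u)H}e^{uH_h}e^{-(2+u)H_{h+h'}}e^{-(1-u)H_{h'}}[G]\ra,&-1<u<0,\\
  \la[F],e^{-H}e^{-uH_{h'}}e^{-2H_{h+h'}}e^{-(1-u)H_{h'}}[G]\ra,&0<u<1.
  \end{cases}
\]
These expressions are holomorphic for $-1<\mathrm{Re}\,u<0$ and $0<\mathrm{Re}\,u<1$
respectively, and continuous up to the imaginary axis. So they agree at
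$u=-it$, $|t|<a$. By density,
\[
  e^{-H}\bigl(W_h(t)e^{itH_{h+h'}}-e^{itH_{h'}}\bigr)e^{-2H_{h+h'}}e^{-(1+it)H_{h'}}=0.
\]
The outer factors are injective and have dense range, so the bracket vanishes.
\end{proof}

\begin{proposition}
\label{prop:net}
The algebras $\scrA(O)$ form a local net.
\end{proposition}
\begin{proof}
Covariance follows from $W_h(s)W_h(t)^*=e^{isH}e^{-i(s-t)H_h}e^{-itH}$. With $h,h',a$ as in
lemma~\ref{lem:speed} and $|t|+|u|<a$, the two expressions for $W_h$ give,
\[
  e^{iuH}W_h(t)e^{-iuH}=W_h(u+t)W_h(u)^*=e^{iuH_{h'}}W_h(t)e^{-iuH_{h'}}.
\]
So $W_h(t)$ commutes with $W_{h'}(-u)$. Now let $\{s,t\}\times\supp h\subset O_r$ and
$\{s',t'\}\times\supp h'\subset x+O_{r'}$, where $|\bx|\geq|x_0|+r+r'$. In the direction of $\bx$, the
coordinate is below $r-\max(|s|,|t|)$ on $\supp h$ and above $r+\max(|s'|,|t'|)$ on
$\supp h'$. Hence $W_h(s)$ and $W_h(t)$ commute with $W_{h'}(s')$ and $W_{h'}(t')$.
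\end{proof}

\subsection{Non-atomic measures and positivity}

For the rest of this section, $\xi$ is almost surely non-atomic.

\begin{lemma}
\label{lem:small}
As $t\downarrow0$, $\EE\min(X,X^2)$ is $o(t)$ for $X=X_h(0,t)$, and $o(t^d)$ for $X=\xi([0,t)^d)$.
\end{lemma}
\begin{proof}
For a uniformly distributed unit vector $e$, the set $\{(x,y):e\cdot(x-y)=0\}$ is
almost surely $\xi\otimes\xi$-null, since the diagonal is. By invariance the same holds
for $e=(1,0)$. So almost surely \emph{no} hyperplane $\{x_0=t\}$ carries mass, and
$t\mapsto X_h(0,t)$ is continuous. With $n=\lfloor1/t\rfloor$ and $X=X_h(0,t)$, invariance gives,
\[
  n\,\EE\min(X,X^2)\leq\EE\Bigl[X_h(0,1)\min\Bigl(1,\max_{0\leq j<n}X_h(jt,jt+t)\Bigr)\Bigr],
\]
which goes to zero by dominated convergence. For the second assertion, use
$n^d$ disjoint cubes of side $t$ in the unit cube.
\end{proof}

Let $q_h$ be the closed quadratic form of $H_h$, with domain $Q_h$, and let $q_0$ and $Q_0$
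belong to $H$. Let $\scrD$ be the space of all $[F]\in Q_0$ with $F$ bounded. We
abbreviate $q(\chi,\chi)$ to $q(\chi)$.

\begin{proposition}
\label{prop:positive}
We have $\scrD\subset Q_h\subset Q_0$, and the form $V_h=q_h-q_0$ is positive on $Q_h$. For
bounded $F,G$ with $[F],[G]\in\scrD$,
\begin{equation}
\label{eq:V}
  V_h([F],[G])=\lim_{t\downarrow0}t^{-1}\EE\bigl[\overline{\theta F}\,X_h(0,t)\,\sigma_tG\bigr].
\end{equation}
In particular $V_h(\Om)=\rho\int h$ and $V_h([F])\leq\|F\|_\infty^2V_h(\Om)$.
\end{proposition}
\begin{proof}
Let $\lambda>0$. Since $|1-e^{-\lambda y}-\lambda y|\leq C_\lambda\min(y,y^2)$ for $y\geq0$,
lemma~\ref{lem:small} gives, for bounded $F,G$,
\[
  \la[F],(1-e^{-tH_{\lambda h}})[G]\ra=\la[F],(1-e^{-tH})[G]\ra
   +\lambda\,\EE\bigl[\overline{\theta F}X_h(0,t)\sigma_tG\bigr]+o(t).
\]
The expectation is $O(t)$. Divide by $t$ and take $F=G$ to see that $[F]\in Q_{\lambda h}$ if and
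only if $[F]\in Q_0$. On $\scrD$, therefore, (\ref{eq:V}) holds and $q_{\lambda h}=q_0+\lambda V_h$.
This form is positive for \emph{every} $\lambda>0$, so $V_h\geq0$ on $\scrD$. Finally, $\scrD$ contains
$e^{-tH_h}[F]$ for all $t>0$ and bounded $F$, so it is a core for $q_h$, and the inequality
$q_0\leq q_h$ extends to $Q_h$.
\end{proof}

For an atomic measure the perturbation is not linear in $\lambda$, and positivity
is lost.

\begin{lemma}
\label{lem:commutant}
Let $[-a,a]\times\supp h\subset O$ for some $a>0$. If $B$ lies in the commutant $\scrA(O)'$ and
$t\mapsto B(t)$ is differentiable in norm, then $B\Om\in Q_h$ and
$V_h(B\Om)\leq\|B\|^2V_h(\Om)$.
\end{lemma}
\begin{proof}
As $B$ commutes with $W_h(-t)$, we have $e^{itH_h}Be^{-itH_h}=B(t)$ for $|t|\leq a$. So $B$ preserves
the domains of $H$ and $H_h$, and has the same bounded commutator with both.
By interpolation $B$ and $B^*$ act boundedly on $Q_0$ and $Q_h$. Subtracting the two
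commutator identities gives $V_h(\chi,B\chi')=V_h(B^*\chi,\chi')$ on $Q_h$. For $b>\|B\|$,
the operator $B_1=(b^2-B^*B)^{1/2}$ has the same properties as $B$, so
$V_h(B\Om)+V_h(B_1\Om)=b^2V_h(\Om)$. Both terms are non-negative.
\end{proof}

\section{Decoupling of point-like observables}
\label{sec:decoupling}

This section concerns an arbitrary local net in the sense of
definition~\ref{def:net}, with $d\geq3$. For an integer $K\geq1$, let $\scrY_{\ep,K}$ be the set
of all $Y\in\scrA(O_\ep)$ such that,
\begin{equation}
\label{eq:L1}
  \|Y\|\leq\ep^{-K},\qquad
  |\la B\Om,Y\Om\ra|\leq\|B\|\quad\text{for all }B\in\scrA(O_\ep)'.
\end{equation}
The second condition is an $L^1$-bound. It holds, for example, if $Y\geq0$ and
$\omega(Y)\leq1$. One may think of $Y$ as the mass of a histogram cell, divided by its mean.

\begin{theorem}
\label{thm:decoupling}
For every local net with $d\geq3$ and every integer $K\geq1$,
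\[
  \lim_{\ep\downarrow0}\ \sup_{Y\in\scrY_{\ep,K}}\bigl\|H(1+H)^{-16K}Y\Om\bigr\|=0.
\]
\end{theorem}

The proof runs as follows. If the theorem fails, $Y\Om$ is dominated by an event
of polynomially small vacuum probability. By analyticity, this event can be
detected in each of many neighbouring cells. By the positivity of energy, it
can then be detected throughout a much larger region. But such a macroscopic
deviation is less probable than any power of $\ep$.

\subsection{Spectral bounds, domination and analyticity}

We call $B$ \emph{smooth} if $x\mapsto B(x)$ is $C^\infty$ in norm. The \emph{spectral measure} of a
vector is that of $(H,\bP)$. It is carried by the cone $\{|\bp|\leq p_0\}$.

\begin{lemma}
\label{lem:ahr}
Let $B=B^*\in\scrA(O_r)$ be smooth and let $\nu$ be the spectral measure of $B\Om$. For Borel
sets $\Delta\subset\RR^{d-1}$,
\[
  \int 1_\Delta(\bp)\,p_0\dd\nu\leq C_d\,r^{d-1}\Leb(\Delta)\int p_0\dd\nu .
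\]
\end{lemma}
\begin{proof}
The function $\omega\bigl([[B,H],B((0,\bx))]\bigr)=2\int\cos(\bp\cdot\bx)\,p_0\dd\nu$ vanishes for $|\bx|>2r$,
and is bounded by $2\int p_0\dd\nu$. Fourier inversion bounds the density of the
symmetrized $\bp$-marginal of $p_0\dd\nu$.
\end{proof}

\begin{lemma}
\label{lem:dominate}
Let $\scrM$ be a von Neumann algebra and let $\zeta$ satisfy $|\la B\Om,\zeta\ra|\leq a\|B\|$ for all
$B\in\scrM'$, with $a>0$. Then there is a $D\in\scrM$ with $D\geq|\zeta\ra\la\zeta|$ and $\omega(D)\leq2a^2$.
\end{lemma}
\begin{proof}
On bounded self-adjoint operators, $\pi(T)=\inf\{\omega(D):D\in\scrM,\,D\geq T\}$ is finite
and sublinear. Put $T_0=|\zeta\ra\la\zeta|$. We show that $\pi(T_0)\leq a^2$, and may assume
$\pi(T_0)>0$. By the Hahn-Banach theorem there is a linear $\ell\leq\pi$ with
$\ell(T_0)=\pi(T_0)$. It is positive and equals $\omega$ on $\scrM$. Define $\chi$ by
$\la\chi,\eta\ra=\ell(|\eta\ra\la\zeta|)/\ell(T_0)^{1/2}$. For $M\in\scrM$, the Cauchy-Schwarz
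inequality gives $|\la\chi,M^*\eta\ra|\leq\|M\Om\|\,\|\eta\|$. So $\|M\chi\|\leq\|M\Om\|$ for all
$M\in\scrM$, which means that $\chi=B\Om$ for a contraction $B\in\scrM'$. Conclude that
$\pi(T_0)^{1/2}=\la B\Om,\zeta\ra\leq a$.
\end{proof}

\begin{lemma}
\label{lem:spread}
Let $\|T\|\leq1$, $0<a\leq\tau$ and $0<\delta\leq1$. If $\|TU(y)\zeta\|\leq\delta\|\zeta\|$ for all $\|y\|\leq a$, then,
\[
  \|TU(x)e^{-\tau H}\zeta\|\leq\delta^{a/(40\tau)}\|\zeta\|\qquad\text{for all }\|x\|\leq2\tau.
\]
\end{lemma}
\begin{proof}
Write $\bx=|\bx|\mathbf e$ with $|\mathbf e|=1$. Put $n_\pm=\frac12(1,\pm\mathbf e)$ and
$b_\pm=(x_0\pm|\bx|)/\tau$, so that $|b_\pm|\leq2$. The map $\varphi_b(z)=(1+b^2)z/(1+bz)$ preserves the
upper half-plane and takes $i$ to $b+i$. By (\ref{eq:spectrum}),
\[
  z\mapsto TU\bigl(\tau\varphi_{b_+}(z)n_++\tau\varphi_{b_-}(z)n_-\bigr)\zeta
\]
is holomorphic there, is bounded by $\|\zeta\|$, and equals $TU(x)e^{-\tau H}\zeta$ at $z=i$. It is
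continuous up to the real interval $|z|\leq a/(20\tau)$. There $|\varphi_{b_\pm}(z)|\leq10|z|$, so
its norm is at most $\delta\|\zeta\|$. Seen from $i$, the interval has harmonic measure at
least $a/(40\tau)$, and the two-constants theorem applies.
\end{proof}

\subsection{Energy and concentration of spatial averages}
\label{sub:averages}

Fix $r>0$ and a smooth $A\in\scrA(O_{r/4})$ with $0\leq A\leq1$ and $\|[H,A]\|\leq c_0/r$. For
$n\in\ZZ^2$ and integer $L\geq1$, define,
\[
  A_n=A\bigl((0,rn_1,rn_2,0,\ldots,0)\bigr),\qquad
  A^{(L)}=L^{-2}\sum_{n\in\{1,\ldots,L\}^2}A_n .
\]
For $m\neq n$, $A_m$ commutes with $A_n$ and with $[H,A_n]$. Constants in this
subsection depend only on $c_0$, and in the proofs we choose units with $r=1$.

\begin{lemma}
\label{lem:energy}
For every unit vector $\chi$ in the domain of $H$,
\[
  \bigl|\la\chi,(A^{(2L)}-A^{(L)})\chi\ra\bigr|\leq CL^{1/4}\bigl(r\la\chi,H\chi\ra\bigr)^{1/2}.
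\]
\end{lemma}
\begin{proof}
Let $a$ be any translate of the column average $L^{-1}\sum_{j=1}^LA_{(0,j)}$. Let $v$ be one of
the light-like vectors $(\pm1,1,0,\ldots,0)$, and put $a_u=a(uv)$. Two cells with
separation $(\pm u,u,j,0,\ldots,0)$ commute if $j^2\geq|u|+\frac14$. So for $|u-u'|\leq L/2$,
each cell of $a_u$ commutes with all but $3\sqrt L$ cells of $a_{u'}$, and
$\|[a_u,a_{u'}]\|\leq CL^{-1/2}$.

We have $U(uv)=e^{\pm iuP}$ with $0\leq P\leq2H$. Let $b=\int_0^{L/2}a_u\dd u$ and
$\Delta=a_{L/2}-a_0$. Then $i[P,b]=\pm\Delta$ and $\|[b,\Delta]\|\leq CL^{1/2}$. Taylor's formula gives,
for all real $s$,
\[
  0\leq\la e^{isb}\chi,Pe^{isb}\chi\ra\leq2\la\chi,H\chi\ra\pm s\la\chi,\Delta\chi\ra+Cs^2L^{1/2}.
\]
Hence $|\la\chi,\Delta\chi\ra|\leq CL^{1/4}\la\chi,H\chi\ra^{1/2}$. One step with each choice of $v$
shifts a column by $L$ in the direction $x_1$. In the same way a row is shifted by $L$
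in the direction $x_2$. This suffices, because $A^{(L)}$ is an average of columns and also of
rows, and $A^{(2L)}$ is the average of four such shifted copies of $A^{(L)}$.
\end{proof}

\begin{lemma}
\label{lem:conc}
If $\omega(A)\leq\frac18$, then $\omega\bigl(1\{A^{(L)}\geq\frac14\}\bigr)\leq C\exp(-cL^{3/4})$.
\end{lemma}
\begin{proof}
Write $B=A^{(L)}-A^{(2L)}=\sum c_nA_n$, with at most $4L^2$ terms and $|c_n|\leq L^{-2}$. The
second derivative of $s\mapsto e^{sB}He^{-sB}$ is,
\[
  \sum_nc_n^2\,e^{sc_nA_n}[A_n,[A_n,H]]e^{-sc_nA_n},
\]
which has norm at most $CL^{-2}$ for $|s|\leq L^2$. Therefore,
\[
  \|e^{sB}He^{-sB}+e^{-sB}He^{sB}-2H\|\leq Cs^2L^{-2}.
\]
In the vector $\chi_s=e^{sB}\Om$, the first two terms have expectation zero, since
$H\Om=0$. So $\la\chi_s,H\chi_s\ra\leq Cs^2L^{-2}\|\chi_s\|^2$. By lemma~\ref{lem:energy}, for $0\leq s\leq L^2$,
\[
  \frac{\mathrm d}{\mathrm ds}\log\|\chi_s\|^2=\frac{2\la\chi_s,B\chi_s\ra}{\|\chi_s\|^2}\leq CsL^{-3/4}.
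\]
Thus $\omega(e^{2sB})\leq\exp(Cs^2L^{-3/4})$, and Markov's inequality gives
$\omega(1\{B\geq\delta\})\leq\exp(-c\delta^2L^{3/4})$ for $0<\delta\leq1$.

The $A_n$ commute, so they have a joint distribution under $\omega$. By
lemma~\ref{lem:ahr}, the spectral measure of $A\Om$ gives no mass to
$\{p_0>0,\,p_1\in2\pi\ZZ\}$. By the mean ergodic theorem, then, $A^{(2^jL)}\to\omega(A)$ in
probability as $j\to\infty$. Now apply the tail bound with $2^jL$ in place of $L$ and
$\delta_j=\delta_02^{-j/4}$, where $\sum_{j\geq0}\delta_j=\frac1{16}$. The probability to be estimated is
at most $\sum_{j\geq0}\exp(-c\,2^{j/4}L^{3/4})$.
\end{proof}

\subsection{Proof of the decoupling theorem}

Put $k=16K$, and suppose that $\|H(1+H)^{-k}Y\Om\|\geq c>0$ for some $Y\in\scrY_{\ep,K}$, along a
sequence $\ep\downarrow0$. Constants below do not depend on $\ep$, and $\ep$ is taken small
enough. The set $\scrY_{\ep,K}$ is convex and invariant under adjoints and phases. So after
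taking a real or imaginary part and adding a constant, we may assume that $Y=Y^*$,
that $\omega(Y)=1$, and that (\ref{eq:L1}) holds with an extra factor $3$ in both bounds.

Fix $g\geq0$ in $C_c^\infty(O_{1/32})$ with $\int g=1$, and $f\geq0$ in $C_c^\infty(O_{1/8})$ with
$f\geq g(\cdot-y)$ for all $\|y\|\leq\frac1{32}$. Put $g_t=t^{-d}g(\cdot/t)$, and likewise $f_t$. If
$\nu$ is the spectral measure of $Y\Om$, then that of $Y(g_t)\Om$ is $|\hat g(tp)|^2\dd\nu$. Note that
$|\hat g(tp)|\geq\frac12$ if $|\bp|\leq p_0\leq1/t$.

\emph{Step 1: choice of a scale.} Let $s(t)=\int e^{-2tp_0}\dd\nu$, so that
$1\leq s(t)\leq9\ep^{-2K}$. Let $\tau$ maximize $t^ks(t)$ on $(0,\ep^{1/4}]$, and put $S=s(\tau)$. From
$9\tau^k\ep^{-2K}\geq\ep^{k/4}$ we obtain,
\[
  \ep^{1/2}\leq\tau\leq\ep^{1/4}.
\]
Maximality gives $s(t)\leq(\tau/t)^kS$ for $t\leq\tau$, and $-s'(\tau)\leq kS/\tau$. Hence,
\begin{equation}
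\label{eq:doubling}
  \nu(p_0\leq E)\leq e^2(E\tau)^kS\quad(E\geq1/\tau),\qquad
  \int p_0e^{-2\tau p_0}\dd\nu\leq\frac{kS}{2\tau}.
\end{equation}
Since $\hat g$ decays rapidly, it follows that for $t\leq\tau$ and $j=0,1$,
\begin{equation}
\label{eq:smeared}
  \int p_0^j\,|\hat g(tp)|^2\dd\nu\leq Ct^{-j}(\tau/t)^kS .
\end{equation}
Apply lemma~\ref{lem:ahr} to $Y(g_\tau)\in\scrA(O_\tau)$ and use (\ref{eq:smeared}). For $1\leq E\leq1/\tau$,
\[
  \int_{\{p_0\leq E\}}p_0^2\dd\nu\leq CE\,(E\tau)^{d-1}S/\tau\leq CE^3\tau S.
\]
For $E\geq1/\tau$, the left-hand side is at most $e^2E^{k+2}\tau S$, by (\ref{eq:doubling}). Summing
over dyadic $E$ gives $\|H(1+H)^{-k}Y\Om\|^2\leq C\tau S$. Conclude that,
\begin{equation}
\label{eq:large}
  S\geq c/\tau.
\end{equation}

\emph{Step 2: a state of low energy.} Define,
\[
  N=\bigl\lceil(\log1/\tau)^{3/4}\bigr\rceil,\qquad r=\tau/N,\qquad
  \zeta=Y(g_r)\Om,\qquad\psi=\frac{e^{-\tau H}\zeta}{\|e^{-\tau H}\zeta\|},
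\]
and note that $\ep/r\to0$. By (\ref{eq:doubling}), at least half of the mass of
$e^{-2\tau p_0}\dd\nu$ lies in $\{p_0\leq k/\tau\}$, where $|\hat g(rp)|\geq\frac12$. Together with
(\ref{eq:doubling}) and (\ref{eq:smeared}), this gives,
\begin{equation}
\label{eq:psi}
  S/8\leq\|e^{-\tau H}\zeta\|^2\leq\|\zeta\|^2\leq CN^kS,\qquad r\la\psi,H\psi\ra\leq4k/N.
\end{equation}
Suppose that $T$ is a projection such that,
\begin{equation}
\label{eq:hyp}
  \|TU(y)\zeta\|\leq C\qquad\text{for all }\|y\|\leq r/32.
\end{equation}
By (\ref{eq:large}) and (\ref{eq:psi}), lemma~\ref{lem:spread} applies with $\delta=C\tau^{1/2}$.
As $\log(1/\tau)/N$ is of order $N^{1/3}$, we find,
\begin{equation}
\label{eq:concl}
  \sup_{\|x\|\leq2\tau}\|TU(x)\psi\|\leq CN^{k/2}\bigl(C\tau^{1/2}\bigr)^{1/(1280N)}\longrightarrow0.
\end{equation}
We use this implication twice.

\emph{Step 3: detection in single cells.} By lemma~\ref{lem:dominate} there is a
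$D\in\scrA(O_\ep)$ with $D\geq|Y\Om\ra\la Y\Om|$ and $\omega(D)\leq18$. Let $\lambda=144\int f$, and let
$\Pi$ be the spectral projection of $D(f_r)$ for $[0,\lambda]$. Then $\omega(1-\Pi)\leq\frac18$, by
Markov's inequality. For unit vectors $\eta$ and $\|y\|\leq r/32$,
\[
  |\la\Pi\eta,U(y)\zeta\ra|^2\leq\int g_r(x-y)\,|\la\Pi\eta,U(x)Y\Om\ra|^2\dd x
   \leq\la\Pi\eta,D(f_r)\Pi\eta\ra\leq\lambda .
\]
So (\ref{eq:hyp}), and with it (\ref{eq:concl}), holds for $T=\Pi$. The operator
$A=(1-\Pi)(g_r)$ meets the requirements of subsection~\ref{sub:averages}, with
$\omega(A)\leq\frac18$. For $n\in\{1,\ldots,N\}^2$ we have $r|n|+r/32\leq2\tau$, so
(\ref{eq:concl}) yields $\la\psi,A^{(N)}\psi\ra\to1$.

\emph{Step 4: detection in a large square.} Let $L$ be the largest number of the form
$2^jN$ with $L\leq N^{19/10}$. Sum lemma~\ref{lem:energy} over $N,2N,\ldots,L/2$ and use
(\ref{eq:psi}), to obtain,
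\[
  \bigl|\la\psi,(A^{(L)}-A^{(N)})\psi\ra\bigr|\leq CL^{1/4}N^{-1/2}\leq CN^{-1/40}.
\]
So $\la\psi,A^{(L)}\psi\ra\to1$. Since $0\leq A^{(L)}\leq1$, the projection
$\Pi'=1\{A^{(L)}\geq\frac14\}$ satisfies $\|\Pi'\psi\|\to1$.

\emph{Step 5: contradiction.} For $\|y\|\leq r/32$, the operator $Y(g_r(\cdot-y))$ lies in
$\scrA(O_{r/4})$. It therefore commutes with all $A_n$, $n\neq0$, and with $\Pi'$. By
lemma~\ref{lem:conc} and $\|Y\|\leq3\tau^{-4K}$,
\[
  \|\Pi'U(y)\zeta\|\leq\|Y\|\,\|\Pi'\Om\|
   \leq C\tau^{-4K}\exp\bigl(-c(\log1/\tau)^{171/160}\bigr)\longrightarrow0,
\]
where $\frac{171}{160}=\frac34\cdot\frac{19}{10}\cdot\frac34>1$. So (\ref{eq:hyp}) holds for $T=\Pi'$, and
(\ref{eq:concl}) gives $\|\Pi'\psi\|\to0$. This contradicts step~4.\qed

\subsection{Quantum fields that are bounded below}

The following consequence is not needed in the sequel. It makes no assumption
on spin, so it applies to energy densities.

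\begin{corollary}
\label{cor:wightman}
Consider a local net with $d\geq3$, in which the vectors $B\Om$ with $B$ local are dense.
Let $T$ be a hermitian, tempered, translation covariant Wightman field, such that
the closure of $T(f)$ is affiliated with $\scrA(O)$ for real $f\in C_c^\infty(O)$. If there is
a constant $c$ with $T(f)\geq-c\int f$ for all $f\geq0$, then $T(f)\Om\in\CC\Om$ for all $f$.
\end{corollary}
\begin{proof}
After an affine change, $T(f)\geq0$ and $\omega(T(f))\leq\int f$ for $f\geq0$. The Friedrichs extension
$T_\ep$ of $T(g_\ep)$ is affiliated with $\scrA(O_\ep)$, and $\|T_\ep\Om\|^2\leq\ep^{1-K}$ for some $K$ and
small $\ep$. Then $Y=\min(T_\ep,\ep^{-K})$ lies in $\scrY_{\ep,K}$, and $\omega(T_\ep-Y)\leq\ep$. The latter gives
$|\la B\Om,(T_\ep-Y)\Om\ra|\leq\ep\|B\|$ for $B\in\scrA(O_\ep)'$. Let $B$ be smooth and local, so that
$HB\Om=[H,B]\Om$ with $[H,B]$ local. By theorem~\ref{thm:decoupling} and covariance, the
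continuous function $x\mapsto\la HB\Om,T(x)\Om\ra$ vanishes for $x$ far away in spacelike
directions. By (\ref{eq:spectrum}) it is the boundary value of a function holomorphic in
a tube, so it vanishes identically. By density, $HT(f)\Om=0$.
\end{proof}

\section{Phase structure of reflection positive limits}
\label{sec:proof}

We now prove assertions (i.) and (ii.) of theorem~\ref{thm:phases}. The first is
a classical argument with the two-point function. The second combines
sections~\ref{sec:local} and~\ref{sec:decoupling}.

\subsection{The absolutely-continuous part}

Let $d\geq2$. Let $\phi(x)$ be the upper limit of the averages of $\Phi$ over the balls of
radius $1/n$ around $x$. This is a jointly measurable version of the density of
$\Phi_{ac}$. The bounded field $\Gamma(x)=\arctan\phi(x)=\sigma_x\Gamma(0)$ is $L^2$-continuous, so $\Gamma(0)$
is $\scrF_+$-measurable, and $\EE\,\Gamma(0)\Gamma(x)=c(|x|)$ for a continuous function $c$.
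With $\nu$ the spectral measure of $[\Gamma(0)]$,
\[
  c(|x|)=\int e^{-x_0p_0-i\bx\cdot\bp}\dd\nu(p),\qquad x_0>0.
\]
So $c'\leq0$. Applying the Laplacian at $\bx=0$ and using (\ref{eq:spectrum}) gives
$(t^{d-1}c'(t))'\geq0$. If $c'(t_0)<0$, then $c'(t)\leq-Ct^{1-d}$ for $t\leq t_0$, which is
impossible for a bounded function when $d\geq2$. So $c$ is constant and $\Gamma(x)=\Gamma(0)$
almost surely, for each $x$. Fubini's theorem gives assertion (i.).\qed

\subsection{The non-atomic part}

Let $d\geq3$. By remark~\ref{rem:local} and lemma~\ref{lem:ergodic}, assertion (ii.)
reduces to the following.

\begin{proposition}
\label{prop:nonatomic}
Let $d\geq3$, and let $\xi$ be a positive, ergodic, non-atomic random measure that
satisfies the Euclidean conditions. Then $\xi=\rho\cdot\Leb$ almost surely.
\end{proposition}
\begin{proof}
We may assume $\rho>0$. Fix a half-open cube $S\subset\RR^{d-1}$, and partition it into
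half-open cubes of side $\delta$. Let $h$ be the indicator of one of them and let $\bx$ be its
centre. We write $V=V_h$ and define,
\[
  \mu=V(\Om)=\rho\delta^{d-1},\qquad u(t)=e^{-itH_h}\Om,\qquad
  Y=\frac{1-W_h(-\delta)^*}{\delta\mu}.
\]
Then $Y\Om=(\Om-u(\delta))/(\delta\mu)$. Also $u(t)\in Q_h$, and $V(u(t))\leq q_h(u(t))=\mu$. All
estimates below are for $\delta\downarrow0$, uniformly over the cells of the partition.

\emph{Step 1: $Y$ satisfies (\ref{eq:L1}).} Let $\ep=(d+3)\delta$ and $O=(0,\bx)+O_\ep$. Then
$Y\in\scrA(O)$ and $\|Y\|\leq2/(\rho\delta^d)\leq\ep^{-d-1}$. Let $B\in\scrA(O)'$, and let $\bar B$ be an average
of $B(s)$ against a smooth probability density supported in $|s|\leq\delta$. For $0\leq t\leq\delta$,
lemma~\ref{lem:commutant} applies to $\bar B(\delta-t)$ and the double cone
$(0,\bx)+O_{\ep-2\delta}$. So $\chi_t=\bar B(\delta-t)\Om$ lies in $Q_h$, with $V(\chi_t)\leq\|B\|^2\mu$. Since
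$\chi_t=e^{i(\delta-t)H}\bar B\Om$,
\[
  \frac{\mathrm d}{\mathrm dt}\la\chi_t,u(t)\ra=iq_0(\chi_t,u(t))-iq_h(\chi_t,u(t))=-iV(\chi_t,u(t)).
\]
Because $V$ is positive, the right-hand side is at most $\|B\|\mu$ in absolute value.
Integration over $[0,\delta]$ gives $|\la\bar B\Om,Y\Om\ra|\leq\|B\|$. Letting the density concentrate at
$s=0$, we get the same bound for $B$. So a translate of $Y$ lies in $\scrY_{\ep,d+1}$, and by
theorem~\ref{thm:decoupling},
\begin{equation}
\label{eq:decoupled}
  \la H\chi,Y\Om\ra\to0\qquad\text{for every }\chi\in\textstyle\bigcap_j\mathrm{Dom}(H^j).
\end{equation}

\emph{Step 2: first-order expansion.} Let $\nu_h$ be the spectral measure of $H_h$ in $\Om$, and
let $X=X_h(0,\delta)$. Then $\int e^{-\delta E}\dd\nu_h=\EE e^{-X}$ and $\int\delta E\dd\nu_h=\delta\mu=\EE X$.
For $0\leq t\leq\delta$, by lemma~\ref{lem:small},
\begin{equation}
\label{eq:first}
\begin{split}
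  V(u(t)-\Om)&\leq\int E\,|e^{-itE}-1|^2\dd\nu_h
   \leq\frac C\delta\int(\delta E-1+e^{-\delta E})\dd\nu_h\\
   &=\frac C\delta\,\EE\bigl[X-1+e^{-X}\bigr]=o(\mu).
\end{split}
\end{equation}
Fix a bounded, $\scrF_+$-measurable $F$. For real $\gamma\in C_c^\infty(0,\infty)$, define
$\chi_\gamma=\bigl[\int\gamma(t)\,\sigma_tF\dd t\bigr]$. Then $H\chi_\gamma=\chi_{\gamma'}$. So for $\chi=\chi_\gamma$, all $H^j\chi$
lie in $\scrD$, and $V(H^j\chi)\leq C_j\mu$ by proposition~\ref{prop:positive}. The functions
$a_j(t)=\la H^j\chi,u(t)-\Om\ra$ satisfy,
\[
  a_j(0)=0,\qquad a_j'(t)=-ia_{j+1}(t)-iV(H^j\chi,u(t)).
\]
With $M_j=\sup_{[0,\delta]}|a_j|$, this gives $M_j\leq\delta M_{j+1}+C_j\delta\mu$. Since $M_{d+1}\leq C$, we
find $M_1\leq C\delta\mu+C\delta^d=O(\delta\mu)$. The equation for $a_0$ and (\ref{eq:first}) then give
$a_0(\delta)=-i\delta V(\chi,\Om)+o(\delta\mu)$, that is,
\begin{equation}
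\label{eq:expansion}
  \la\chi,Y\Om\ra=iV(\chi,\Om)/\mu+o(1).
\end{equation}
Apply (\ref{eq:expansion}) to $\chi_{\gamma'}=H\chi_\gamma$. By (\ref{eq:decoupled}),
$V_h(\chi_{\gamma'},\Om)=o(\delta^{d-1})$. By (\ref{eq:V}), the left-hand side is additive in $h$.
Summing over the cells and letting $\delta\downarrow0$, we obtain,
\begin{equation}
\label{eq:zero}
  V_{1_S}(\chi_{\gamma'},\Om)=0.
\end{equation}

\emph{Step 3: a martingale.} Write $X_S$ for $X_{1_S}$, and define a complex Radon measure on
$[0,\infty)$ by $\kappa((s,t])=\EE[\overline{\theta F}\,X_S(s,t)]$. By (\ref{eq:V}) and invariance,
\[
  V_{1_S}(\chi_\gamma,\Om)=\lim_{s\downarrow0}s^{-1}\int\gamma(t)\,\kappa((t,t+s])\dd t=\int\gamma\dd\kappa.
\]
So (\ref{eq:zero}) says that $\kappa$ is a multiple of Lebesgue measure. Since $F$ was
arbitrary, $\EE[X_S(t,t+s)|\scrF_-]$ does not depend on $t\geq0$. By the ergodic theorem,
$X_S(0,T)/T$ and $X_S(-T,0)/T$ converge in $L^1$ to the same limit $Z_S$. This limit is
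$\scrF_-$-measurable and invariant under all $\sigma_t$. Averaging over $t$ gives
$\EE[X_S(0,s)|\scrF_-]=sZ_S$. By invariance, $X_S(0,s)-sZ_S$ is therefore a martingale for the
filtration $\scrF(\{x_0<s\})$. It is continuous (see the proof of lemma~\ref{lem:small}) and of
finite variation, so it vanishes.

This holds for all rational cubes $S$ and from any starting time. So almost every
realization of $\xi$ is invariant under translations in the direction $x_0$. By
invariance of the law, the same is true for each coordinate direction. Conclude
that $\xi$ is a multiple of Lebesgue measure, with a factor that equals $\rho$ by ergodicity.
\end{proof}

\begin{remark}
The proof uses finite intensity only for the non-atomic part of $\Phi$. We do not
know whether theorem~\ref{thm:phases}\,(ii.) remains true without it.
\end{remark}

\section{Existence and phases of Euclidean random measures}
\label{sec:examples}

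It remains to realize the phases that theorem~\ref{thm:phases} allows. In the atomic
phase the Poisson process would do, but its quantum theory is trivial, so we look for
more.

\subsection{The random-atomic phase}

The next construction is a continuum form of the familiar expansion of a
ferromagnet in powers of its external field. Invariance and reflection
positivity of random distributions are defined as in definition~\ref{def:euclid}.

\begin{theorem}
\label{thm:atomic}
Let $\phi$ be an invariant, reflection positive random distribution on $\RR^d$, $d\geq1$, with
$\EE e^{\phi(w)}<\infty$ for all real $w\in C_c^\infty$. Assume that, for all $n$ and all test functions
$w_i\geq0$ and $0\leq v\leq1$,
\[
  \tag{G}\label{eq:G}
  \EE\bigl[\phi(w_1)\cdots\phi(w_n)\,e^{-\phi(v)}\bigr]\geq0 .
\]
Then there is a point process $\scrN$ that satisfies the Euclidean conditions and,
\begin{equation}
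\label{eq:pgf}
  \EE\prod_{x\in\scrN}(1+w(x))=\EE e^{\phi(w)},\qquad w\in C_c^\infty.
\end{equation}
In particular $\EE\prod_i\scrN(w_i)=\EE\prod_i\phi(w_i)$ if the $w_i$ have disjoint supports.
\end{theorem}
\begin{proof}
Fix $v$. By (\ref{eq:G}), the multilinear form
$(w_1,\ldots,w_n)\mapsto\EE[\prod_i\phi(vw_i)\,e^{-\phi(v)}]$ is positive on positive functions. It is
therefore given by a finite, symmetric measure $J_n$ on $(\supp v)^n$ (see Berg,
Christensen and Ressel, 1984, chapter~2). By dominated convergence,
\[
  \sum_{n\geq0}\frac1{n!}\int\prod_{i=1}^n(1+w(x_i))\dd J_n=\EE e^{\phi(vw)},
\]
which equals one for $w=0$. So the $J_n$ are the Janossy measures of a finite point
process. Its law on an open ball where $v=1$ does not depend on $v$, and these laws
have a limit $\scrN$ that satisfies (\ref{eq:pgf}). Invariance, finite intensity and the
moment identity follow from (\ref{eq:pgf}).

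Let $F_w=\prod_{x\in\scrN}(1+w(x))$, with $-1<w\leq0$ supported in $\{x_0>0\}$. These functions are
bounded, are closed under products and generate $\scrF_+$, so their span is dense in
$L^2(\scrF_+)$. Since $w\circ\theta$ and $w'$ have disjoint supports,
$\EE[\theta F_w\,F_{w'}]=\EE[e^{\phi(w\circ\theta)}e^{\phi(w')}]$. This kernel is positive semi-definite because
$\phi$ is reflection positive.
\end{proof}

\begin{example}
\label{ex:free}
Let $m>0$, and let $C\geq0$ be the Green's function of $m^2-\Delta$, so that $\int C=m^{-2}$. Let $\phi_0$ be
the free field, with covariance $C$, and put $\phi=m^{-2}+\phi_0$. The weight $e^{-\phi(v)}$ shifts the
mean to $m^{-2}-C*v\geq0$, so (\ref{eq:G}) follows from Wick's formula. Here $\scrN$ is a
Gauss-Poisson process (Milne and Westcott, 1972): draw a Poisson process of pairs $(x,y)$
with intensity $\frac12C(x-y)\dd x\dd y$, and place unit atoms at $x$ and at $y$. The measure,
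\[
  \Phi=\scrN-m^{-2}\,\Leb,
\]
satisfies the Euclidean conditions in every dimension, four included. For disjoint bounded sets,
$\EE\,\Phi(A_1)\cdots\Phi(A_n)$ equals the corresponding moment of the centred Gaussian histogram
system with covariance $\Sigma(A\times B)=\int_{A\times B}C(x-y)\dd x\dd y$. So the Schwinger functions of $\Phi$ at
non-coinciding points are those of the free field. The full covariance is,
\[
  \EE\,\Phi(A)\Phi(B)=\Sigma(A\times B)+m^{-2}\,\Leb(A\cap B).
\]
For $d\geq3$, corollary~\ref{cor:green} shows that some term on the diagonal is unavoidable.
\end{example}

\begin{remark}
Condition (\ref{eq:G}) is the first Griffiths inequality. It holds for $b\phi$ whenever $\phi$ is a
limit, with convergent Laplace transforms, of ferromagnetic lattice fields with even
single-site laws in an external field $b>0$, because the weight only lowers the external field to
$b(1-v)\geq0$. So theorem~\ref{thm:atomic} also covers interacting fields, such as $\phi^4_2$ in a
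positive external field (Simon, 1974).
\end{remark}

\subsection{Non-atomic phases in low dimensions}

\begin{example}
\label{ex:chaos}
Let $d=2$ and $0<\gamma^2<8\pi$. The multiplicative chaos $\xi={:}e^{\gamma\phi_0}{:}\dd x$ of the massive free field
has Lebesgue measure as its mean, and is almost surely non-atomic and singular
(Kahane, 1985; Rhodes and Vargas, 2014). It is a covariant, local function of $\phi_0$, so it
satisfies the Euclidean conditions by remark~\ref{rem:local}. Hence assertion (ii.) of
theorem~\ref{thm:phases} fails for $d=2$. So does theorem~\ref{thm:decoupling}, which is
the only part of the proof of proposition~\ref{prop:nonatomic} that needs $d\geq3$.
\end{example}

\begin{example}
\label{ex:line}
Let $d=1$. A stationary, reversible Markov process $(B_t)$ is reflection positive, because
$\EE[\overline{\theta F}F]=\EE\bigl|\EE[F|B_0]\bigr|^2$. For the Ornstein-Uhlenbeck process, $B_t\dd t$ satisfies the
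Euclidean conditions and has a non-constant density. For stationary Brownian motion on
a circle, the local time at a point satisfies them and is continuous-singular.
\end{example}

Examples~\ref{ex:free}, \ref{ex:chaos} and~\ref{ex:line} complete the proof of
theorem~\ref{thm:phases}. As the dimension grows, reflection positivity removes the
non-atomic phases one at a time: the absolutely-continuous phase at $d=2$, and the
continuous-singular phase at $d=3$. From there on, the conclusion is the one that
Kingman drew from independence.

\section*{References}
\small

Albeverio, S., Gallavotti, G. and H\o egh-Krohn, R. (1979). Some results for the
exponential interaction in two or more dimensions. \emph{Comm. Math. Phys.} 70, 187--192.

Albeverio, S., Gottschalk, H. and Yoshida, M.~W. (2005). Representing Euclidean
quantum fields as scaling limit of particle systems. arXiv:math-ph/0501029.

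Araki, H., Hepp, K. and Ruelle, D. (1962). On the asymptotic behaviour of Wightman
functions in space-like directions. \emph{Helv. Phys. Acta} 35, 164--174.

Berg, C., Christensen, J.~P.~R. and Ressel, P. (1984). \emph{Harmonic Analysis on
Semigroups}. Springer.

Borchers, H.-J. (1967). A remark on a theorem of B.~Misra. \emph{Comm. Math. Phys.} 4, 315--323.

Buchholz, D. (1990). Harmonic analysis of local operators. \emph{Comm. Math. Phys.} 129, 631--641.

Epstein, H., Glaser, V. and Jaffe, A. (1965). Nonpositivity of the energy density in
quantized field theories. \emph{Nuovo Cimento} 36, 1016--1022.

Fewster, C.~J. (2005). Energy inequalities in quantum field theory. arXiv:math-ph/0501073.

Fr\"ohlich, J. (1976). Classical and quantum statistical mechanics in one and two
dimensions: two-component Yukawa and Coulomb systems. \emph{Comm. Math. Phys.} 47, 233--268.

Glimm, J. and Jaffe, A. (1987). \emph{Quantum Physics: A Functional Integral Point of View},
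2nd edition. Springer.

H\o egh-Krohn, R. (1971). A general class of quantum fields without cut-offs in two
space-time dimensions. \emph{Comm. Math. Phys.} 21, 244--255.

Horowitz, J. (1986). Gaussian random measures. \emph{Stochastic Process. Appl.} 22, 129--133.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.

Kingman, J.~F.~C. (1967). Completely random measures. \emph{Pacific J. Math.} 21, 59--78.

Kleijn, B.~J.~K. (2024). Existence and phase structure of random inverse limit measures.
arXiv preprint; version of May 2025.

Klein, A. and Landau, L.~J. (1975). Singular perturbations of positivity preserving
semigroups via path space techniques. \emph{J. Funct. Anal.} 20, 44--82.

Klein, A. and Landau, L.~J. (1983). From the Euclidean group to the Poincar\'e group via
Osterwalder-Schrader positivity. \emph{Comm. Math. Phys.} 87, 469--484.

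Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Le Jan, Y. (2026). Reflection positivity of discrete and Brownian loop-soup occupation
fields. arXiv:2611.32453.

Milne, R.~K. and Westcott, M. (1972). Further results for Gauss-Poisson processes.
\emph{Adv. Appl. Probab.} 4, 151--176.

Osterwalder, K. and Schrader, R. (1973). Axioms for Euclidean Green's functions.
\emph{Comm. Math. Phys.} 31, 83--112.

Rhodes, R. and Vargas, V. (2014). Gaussian multiplicative chaos and applications: a review.
\emph{Probab. Surv.} 11, 315--392.

Schlingemann, D. (1999). From Euclidean field theory to quantum field theory.
\emph{Rev. Math. Phys.} 11, 1151--1178.

Simon, B. (1974). \emph{The $P(\phi)_2$ Euclidean (Quantum) Field Theory}. Princeton University Press.

Sznitman, A.-S. (2013). On scaling limits and Brownian interlacements.
\emph{Bull. Braz. Math. Soc.} 44, 555--592.

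\end{document}
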